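# Regret Distribution without Stationarity: The Exact Price of Tail Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much expected regret a bandit policy must accept on stationary instances in order to keep a prescribed regret tail when rewards may change arbitrarily over time. Suppose that regret above $x$ must have probability about $e^{-\psi(x)}$ in every environment. For convex model classes with finitely many actions and a broad family of subpolynomial $\psi$, the least expected regret on a stationary instance $M$ is $(\Gamma(M)+o(1))\int\psi(x)\,dx/x$. Here $\Gamma(M)$ is the value of a Graves–Lai program whose alternatives are paths of models. One policy attains this value on all instances with a unique optimal action.

As a consequence, guaranteeing expected regret $O(\sqrt T)$ against adaptive adversaries costs asymptotically $\frac18\Gamma(M)\ln^2T$ if the horizon is known, and twice that if it is not. For polynomial $\psi$, a simple any-time policy retains the optimal stationary tail rates. It also accommodates non-stationary baseline rewards.

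## 1. Introduction

A bandit policy with small expected regret can still fail badly with non-negligible probability (Fan and Glynn 2021). Simchi-Levi, Zheng and Zhu (2023) quantified the remedy for stochastic multi-armed bandits. With worst-case expected regret $O(T^\alpha)$ and instance-dependent expected regret $O(f(T))$, the best worst-case tail exponent at threshold $x$ is of order $(x/T^{1-\alpha})\wedge f(T)$. If the horizon is unknown, $f(x)$ replaces $f(T)$. Thus a tail $e^{-\psi(x)}$ costs instance-dependent regret of order $\psi(T)$.

These guarantees assume stationary rewards. A decision maker who cares about very unlikely losses should also care about that assumption failing. The same authors argue that tail control improves robustness, and they leave open the design of an any-time policy for rewards with a moving baseline. We ask the general question:

> *What does a given regret tail cost if it must hold whether or not the environment is stationary?*

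Under stationarity, a sample remains informative forever. Without it, an action that trails at time $t$ can lead by a constant multiple of $t$, and missing this change creates regret of order $t$. The policy must therefore collect about $\psi(t)$ units of new evidence at every time scale $t$. The price becomes $\int\psi(t)\,dt/t$, and we identify its coefficient.

### 1.1. Our Contributions

1. **An exact trade-off.** Theorems 1 and 3 give matching lower and upper bounds, including the leading constant. They cover multi-armed, linear and shape-constrained bandits, as well as semi-bandit and graph feedback. The lower bound needs only oblivious environments, while the policy withstands adaptive ones.

2. **The price of adversarial expected regret.** Corollary 1 gives the optimal stationary regret of a policy whose expected regret against adaptive adversaries is $T^{\alpha+o(1)}$. In contrast with the Lai–Robbins constant, the answer depends on whether $T$ is known.

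3. **Polynomial tails and baseline rewards.** For $f(T)=T^\beta$ with $0<\beta<\alpha$, Theorem 2 extends the any-time worst-case rate above to every environment. Under a moving baseline it also gives the optimal instance-dependent tail. This answers the baseline question for bounded rewards and a unique optimal action.

| Requirement in every environment | Known $T$ | Unknown $T$ |
|---|---|---|
| Tail $e^{-\psi(x)}$, with $\psi$ moderate (Section 2.1) | $\Gamma(M)\int_{T^\alpha}^T\psi(x)\frac{dx}{x}$ | $\Gamma(M)\int_1^T\psi(x)\frac{dx}{x}$ |
| Expected regret $T^{1/2+o(1)}$ | $\frac18\Gamma(M)\ln^2T$ | $\frac14\Gamma(M)\ln^2T$ |

*Table 1. Leading term of the least expected regret on a stationary instance $M$.*

### 1.2. Related Work

**Regret tails.** Recent work treats generic reward distributions (Panda and Agrawal 2026), unknown scale (Gupta, Sethi and Agrawal 2026) and linear contextual bandits (Oh and Lee 2026). In each case the reward model is fixed over time. For adversarial rewards, Exp3-IX (Neu 2015) controls all confidence levels at once, but offers no improvement on easy stationary instances. We use it as a fallback.

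**Best of both worlds.** This is the closest literature.

- Bubeck and Slivkins (2012) combine stationary regret $O(\ln^2T)$ with a high-probability adversarial guarantee. Sampling inferior actions at rate $1/t$ and falling back when a test fails is their idea.
- Auer and Chiang (2016) show that the exponent $2$ cannot be lowered, by hiding a change in one of many geometrically growing phases. Our lower bound refines that argument.
- Lee et al. (2021) obtain results of the same order for linear bandits.

The order $\ln^2T$ in Table 1 is therefore known. To our knowledge, the law for a whole tail, the constant $\Gamma$, and the exact effect of knowing $T$ are new. Logarithmic stationary regret is possible if the adversarial guarantee concerns only the expected regret against each fixed action (Zimmert and Seldin 2021; Dann, Wei and Zimmert 2023). That guarantee does not control the tail.

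**Instance optimality.** Lai and Robbins (1985) and Graves and Lai (1997) give the classical constants. Convex duality is used to attain them by Honda and Takemura (2010) and Van Parys and Golrezaei (2024). Our protocol follows Foster et al. (2022). Obtaining estimators from a minimax problem is in the spirit of Lattimore and Szepesvári (2020).

### 1.3. Organization and Notation

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 draws consequences, and Section 6 concludes. Proofs are in the appendices. We write $\nu f=\int f\,d\nu$, $x_+=\max\{x,0\}$, and $\mathrm{KL}$ for relative entropy.

## 2. The Setup

There are $K\ge2$ actions. Playing one produces a signal in a compact metric space $\mathcal O$, and the reward is a continuous function $Y:\mathcal O\to[0,1]$ of the signal. A *model* $M=(M_1,\dots,M_K)$ lists the signal laws. Its mean rewards are $\mu_a(M)=M_aY$.

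The model class $\mathcal M$ is known, convex and weakly closed. It contains a *null model*, in which all means are equal. Examples include:

- all reward laws on $[0,1]$;
- reward laws whose means are linear in known features, Lipschitz, or concave;
- semi-bandit or graph feedback on an outcome vector with an arbitrary joint law.

In round $t$ the *environment* chooses $M^t\in\mathcal M$. The policy draws an action $A_t$ and observes $O_t\sim M^t_{A_t}$. The environment may randomize and use the entire past, but not the policy's coin flips in round $t$. Set
$$G_a(t)=\sum_{s\le t}\mu_a(M^s),\qquad R(T)=\max_aG_a(T)-\sum_{t\le T}\mu_{A_t}(M^t).$$

An environment is *oblivious* if its sequence is fixed in advance. It is *stationary* if $M^t\equiv M$, in which case $R(T)$ is the usual pseudo regret and we write $\mathbb E_M$. Let $\mathcal M^\circ$ be the set of models with a unique optimal action $c=c(M)$, and let $\Delta_a=\mu_c(M)-\mu_a(M)$.

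A *fixed-time* policy may depend on $T$. An *any-time* policy may not.

### 2.1. Tail Safety

Fix $\alpha\in[1/2,1)$. A *profile* is a nondecreasing function $\psi:[1,\infty)\to[0,\infty)$. For any-time policies it is independent of $T$. For fixed-time policies it may depend on $T$, and we take it to be zero on $[1,T^\alpha)$ and constant on $[T,\infty)$. Define
$$\Psi(z)=\int_1^z\psi(x)\,\frac{dx}{x}.$$

A policy is **$(\alpha,\psi)$-safe** if there is $B\ge1$ such that, for every $T$ and every environment,
$$\mathbb P(R(T)>x)\le e^{-\psi(x)}+\exp\Big(-\frac{x}{BT^{1-\alpha}}\Big)\qquad\text{for all }x\ge BT^\alpha. \tag{1}$$
This is the form of the worst-case bound of Simchi-Levi et al. (2023), now required of all environments.

A profile is **moderate** if, as $T\to\infty$,
$$\psi(T)=T^{o(1)},\qquad \psi(T)=o(\Psi(T)),\qquad \ln T\,\ln\ln T=o(\Psi(T)). \tag{2}$$
Examples are $(\ln x)^p$ for any $p>0$, and $e^{\sqrt{\ln x}}$.

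### 2.2. The Constant

Fix $M\in\mathcal M^\circ$. A *path* is a map $Q:(0,1]\to\mathcal M$ that is constant on the cells $((i-1)/n,i/n]$ for some $n$. We require that $Q_c(u)=M_c$ for all $u$, and that
$$I_b(Q)=\int_0^1\mathrm{KL}(M_b\,\|\,Q_b(u))\,\frac{du}{u}<\infty\qquad\text{for all }b.$$
The path *favors* $a$ if $\int_0^1\mu_a(Q(u))\,du>\mu_c(M)$. It is *confusing* if it favors some action. Define
$$\Gamma(M)=\inf\Big\{\sum_{b\ne c}\eta_b\Delta_b:\ \eta\ge0,\ \ \sum_{b\ne c}\eta_bI_b(Q)\ge1\ \text{ for every confusing }Q\Big\}. \tag{3}$$
Pinsker's inequality shows that $\Gamma(M)$ is finite. The constraints have a dual form that involves no paths.

**Proposition 1.** *Let $\eta_b>0$ for all $b\ne c$. For $a\ne c$ and $\gamma>0$, put*
$$U_a(\gamma)=\max_{M'\in\mathcal M:\,M'_c=M_c}\Big\{\mu_a(M')-\mu_c(M')-\frac1\gamma\sum_{b\ne c}\eta_b\mathrm{KL}(M_b\|M'_b)\Big\}.$$
*Then $U_a$ is nondecreasing, $|U_a|\le1$, and*
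$$\inf_{Q\text{ favors }a}\ \sum_{b\ne c}\eta_bI_b(Q)=\int_0^\infty(-U_a(\gamma))_+\,d\gamma.$$

## 3. Lower Bound: The Least to Pay

**Theorem 1.** *Let $M\in\mathcal M^\circ$.*

1. *If $\psi$ is moderate, every $(\alpha,\psi)$-safe policy, fixed-time or any-time, satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E_MR(T)}{\Psi(T)}\ge\Gamma(M).$$

2. *Suppose that $\mathbb ER(T)\le T^{\alpha+o(1)}$ uniformly over environments. Then $\liminf_T\mathbb E_MR(T)/\ln^2T$ is at least $\frac12(1-\alpha)^2\Gamma(M)$. For an any-time policy it is at least $\frac12(1-\alpha)\Gamma(M)$.*

3. *Suppose that $\Gamma(M)>0$, that $\psi$ is unbounded, and that $\psi(x)/x^\beta$ is nonincreasing for some $\beta<\alpha$. Then every any-time $(\alpha,\psi)$-safe policy has $\mathbb E_MR(T)=\Omega(\Psi(T))$.*

*Parts 1 and 3 use (1) only in oblivious environments.*

The proof stretches one confusing path over $t$ rounds. Safety forces the policy to distinguish the stretched path from $M$. We then average over $t$ with weight $dt/t$. Under this weight, a play of $b$ supplies at most $I_b(Q)$ units of information, whenever it occurs.

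## 4. Upper Bound: Paying No More

### 4.1. Following a Certified Leader

An *auditor* does two things before round $t$, using its earlier observations.

- It sets rates $p_{t,a}\ge0$ with $\sum_ap_{t,a}\le t^{\alpha-1}$.
- It may *name* an action $c_t$. The name is *correct* if $G_{c_t}(t)=\max_aG_a(t)$.

Epoch $k$ consists of the rounds $2^{k-1}\le t<2^k$.

**Algorithm 1.** The inputs are an auditor and fallback policies $\pi_1,\pi_2,\dots$. In round $t$ of epoch $k$:

1. With probability $p_{t,a}$, *audit* action $a$: play it and give the signal to the auditor.
2. If there is no audit, and an action has been named in every round of this epoch up to and including $t$, play $c_t$.
3. Otherwise give the round to $\pi_k$, which starts afresh and sees only its own rounds.

Call a random variable $Z$ *$(b,T)$-tame* if
$$\mathbb E\exp\Big(\frac{Z-bT^\alpha}{bT^{1-\alpha}}\Big)\le1.$$

**Lemma 1.** *Let $F$ be the last round up to $T$ with an incorrect name, or $0$ if there is none. Let $A$ be the number of audits up to $T$. Let $R_k\ge0$ be the largest regret of $\pi_k$ over initial segments of its own rounds. In every environment:*

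1. *$\max_{t\le T}R(t)\le F+A+\sum_{k:\,2^{k-1}\le T}R_k$.*
2. *If $b\ge1$ and each $Z_k$ is $(b,2^{k-1})$-tame, then $A+\sum_{k:\,2^{k-1}\le T}Z_k$ is $(O_\alpha(b),T)$-tame.*
3. *For Exp3-IX with parameter $\lambda_t=t^{\alpha-1}\sqrt{\ln K/K}$, the variable $\max_{0\le t\le T}R(t)$ is $(O(\sqrt{K\ln K}),T)$-tame.*

### 4.2. The Simple Design

Fix $\beta\in(0,\alpha)$ and a nondecreasing function $L\ge1$ such that $L(t)/t^\beta$ is nonincreasing. Define
$$\hat G_a(t)=\sum_{s\le t}\frac{Y(O_s)\mathbf 1\{a\text{ is audited in round }s\}}{p_{s,a}},\qquad \hat\Delta_a(t)=1\wedge\frac{\max_b\hat G_b(t)-\hat G_a(t)}{t},$$
with $\hat\Delta_a(0)=0$. The *simple auditor* uses the rates
$$p_{t,a}=\frac{t^{\alpha-1}}{K}\wedge\frac{128L(t)}{t\,\hat\Delta_a(t-1)^2},$$
where division by zero gives $+\infty$. Put
$$v_a(t)=\max_{s\le t}\lceil1/p_{s,a}\rceil,\qquad \rho_a(t)=2\sqrt{v_a(t)L(t)/t}.$$
The auditor names $b$ for round $t+1$ if $\hat\Delta_a(t)>\rho_a(t)+\rho_b(t)+1/t$ for every $a\ne b$. The *simple design* is Algorithm 1 with this auditor and Exp3-IX fallbacks.

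An environment has *constant gaps* if there are $c$ and $\Delta_a>0$ such that $\mu_c(M^t)-\mu_a(M^t)=\Delta_a$ for all $t$ and all $a\ne c$. This allows an arbitrary, adaptively chosen common baseline.

**Theorem 2.** *Let $\psi$ be an any-time profile with $\psi(x)/x^\beta$ nonincreasing and $\psi(x)/\ln x\to\infty$. The simple design with*
$$L(t)=\psi(4t)+3\ln t+3/\beta+\ln(4K)$$
*is $(\alpha,\psi)$-safe with $B=O_\alpha(\sqrt{K\ln K})$. In every environment with constant gaps,*
$$\mathbb ER(T)\le(912+o(1))\,\Psi(T)\sum_{a\ne c}\frac1{\Delta_a},$$
*and*
$$\mathbb P(R(T)>x)\le e^{-\kappa_0\psi(x)}\qquad\text{for all }x\ge(1+\Psi(T))/\kappa_0.$$
*Here $\kappa_0>0$ depends only on the gaps, $\psi$, $\alpha$ and $\beta$.*

For $\psi(x)=x^\beta$, these are the unknown-horizon rates of Simchi-Levi et al. (2023) in both of their scenarios.

### 4.3. The Sharp Design

**Theorem 3.** *For every moderate profile $\psi$, fixed-time or any-time, there is an $(\alpha,\psi)$-safe policy of the same type, with $B=O_\alpha(\sqrt{K\ln K})$, such that*
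$$\lim_{T\to\infty}\frac{\mathbb E_MR(T)}{\Psi(T)}=\Gamma(M)\qquad\text{for every }M\in\mathcal M^\circ.$$

The main step converts a feasible point of (3) into a test that is valid against all adaptive environments. Call $(\eta_b)_{b\ne c}$ *strictly feasible* if its entries are positive and the infimum of $\sum_{b\ne c}\eta_bI_b(Q)$ over confusing paths exceeds $1$.

**Lemma 2.** *Let $\eta$ be strictly feasible for $M\in\mathcal M^\circ$. There are $\eta_c>0$, an integer $n$, and an open neighborhood $V\subset\mathcal M$ of $M$ on which $c$ is uniquely optimal, with the following property.*

*Let $s\ge n$ and $L\ge1$. Suppose that every action $b$ is audited at rate at least $\eta_bL/t$ in each round $t\in(s/n,s]$. Then there is a test based on these audits such that, conditionally on all rounds up to $s/n$:*

1. *In every environment, the probability that the test passes while $G_c(s)<\max_{a\ne c}G_a(s)+s/n$ is at most $Ke^{-L}$.*
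2. *In every stationary environment in $V$, the test fails with probability at most $ne^{-L/n}$.*

**Remarks.**

1. *False alarms.* At the optimal audit rate, false alarms are too frequent to be answered directly by Exp3-IX. We use the simple design as the fallback, which makes their total expected cost bounded.
2. *Unknown instance.* The auditor chooses among countably many tests and revises its choice rarely. No continuity of the optimizer of (3) is needed.

## 5. Consequences

### 5.1. Expected Regret and a Single Confidence Level

**Corollary 1.** *Each of the following values is the optimal leading term of $\mathbb E_MR(T)$. In each case one policy attains it for all $M\in\mathcal M^\circ$.*

1. *Among policies with $\mathbb ER(T)\le T^{\alpha+o(1)}$ in every environment, the value is*
$$\tfrac12(1-\alpha)^2\,\Gamma(M)\ln^2T\ \text{ for known }T,\qquad \tfrac12(1-\alpha)\,\Gamma(M)\ln^2T\ \text{ for unknown }T.$$
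*The optimal policies have $\mathbb ER(T)=O_\alpha(\sqrt{K\ln K}\,T^\alpha)$ in every environment.*

2. *Suppose that $\ln(1/\delta_T)=T^{o(1)}$ and $\ln(1/\delta_T)/\ln\ln T\to\infty$. Among fixed-time policies with $R(T)\le T^{\alpha+o(1)}$ with probability $1-\delta_T$ in every environment, the value is*
$$(1-\alpha)\,\Gamma(M)\ln T\,\ln(1/\delta_T).$$

### 5.2. Multi-Armed Bandits

Let $\mathcal M$ contain all reward laws on $[0,1]$. A cheapest path favoring $a$ changes only arm $a$. Proposition 1 therefore gives
$$\Gamma(M)=\sum_{a\ne c}\frac{\Delta_a}{D_a},\qquad D_a=\int_0^\infty\Big(\mu_c-\sup_\nu\Big\{\nu Y-\frac{\mathrm{KL}(M_a\|\nu)}{\gamma}\Big\}\Big)_+d\gamma.$$
The number $D_a$ replaces the divergence in the Lai–Robbins formula. Two examples show that it is not a fixed multiple of that divergence.

- For a Bernoulli arm with mean $p\in(0,1)$, the supremum is $p+\gamma p(1-p)/2+O(\gamma^2)$. Hence $D_a\sim\Delta_a^2/(p(1-p))$ as $\Delta_a\to0$, which is twice the Bernoulli divergence.
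- For an arm that always pays $0$, the supremum is $0$ for $\gamma\le1$ and $1-(1+\ln\gamma)/\gamma$ for $\gamma>1$. If $\mu_c<1$, then $D_a=z^2/2$, where $z>0$ solves $z-\ln(1+z)=-\ln(1-\mu_c)$.

Point masses belong to this class, so our upper bounds apply to realized regret in the standard adversarial model. The lower bounds apply there too. Draw the reward vectors from the environments $\mathcal E_t$ of Appendix A. This changes the regret by $\Omega(t)$ with probability only $e^{-\Omega(t)}$, which is negligible in that proof.

## 6. Conclusion

When stationarity is trusted, the cost of a regret tail is set by the largest confidence level required. When it is not trusted, the confidence levels add up over time scales, and the path program (3) gives the exact coefficient for moderate profiles.

Several cases remain open. We have not found the exact constant for polynomial profiles or for $\Psi(T)=O(\ln T\ln\ln T)$. Our stationary guarantees exclude tied optimal actions. Finally, the sharp design uses a non-constructive list of tests, and an efficient version would be useful.

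## References

Auer P, Chiang CK (2016) An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.

Bubeck S, Cesa-Bianchi N (2012) Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.* 5(1).

Bubeck S, Slivkins A (2012) The best of both worlds: Stochastic and adversarial bandits. *COLT*.

Dann C, Wei CY, Zimmert J (2023) A blackbox approach to best of both worlds in bandits and beyond. *COLT*.

Fan L, Glynn PW (2021) The fragility of optimized bandit algorithms. arXiv:2109.13595.

Foster DJ, Rakhlin A, Sekhari A, Sridharan K (2022) On the complexity of adversarial decision making. *NeurIPS*.

Garivier A, Ménard P, Stoltz G (2019) Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44(2).

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35(3).

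Gupta P, Sethi A, Agrawal S (2026) Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.

Honda J, Takemura A (2010) An asymptotically optimal bandit algorithm for bounded support models. *COLT*.

Kalai A, Vempala S (2005) Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71(3).

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1).

Lattimore T, Szepesvári C (2020) Exploration by optimisation in partial monitoring. *COLT*.

Lee CW, Luo H, Wei CY, Zhang M, Zhang X (2021) Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. *ICML*.

Neu G (2015) Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

Oh M, Lee H (2026) Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

Panda S, Agrawal S (2026) Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.

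Simchi-Levi D, Zheng Z, Zhu F (2023) Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

Sion M (1958) On general minimax theorems. *Pacific J. Math.* 8(1).

Van Parys B, Golrezaei N (2024) Optimal learning for structured bandits. *Management Sci.* 70(6).

Zimmert J, Seldin Y (2021) Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.

## Appendix A. Proofs for Sections 2 and 3

When $a$ and $c$ are fixed, write $d(M')=\mu_a(M')-\mu_c(M')$.

**Proof of Proposition 1.** Put $J(M')=\sum_{b\ne c}\eta_b\mathrm{KL}(M_b\|M'_b)$ and $\Lambda(\gamma)=\gamma U_a(\gamma)$. The class is compact and $J$ is lower semicontinuous, so a maximizer $M^{(\gamma)}$ exists. Since $J\ge0$ and $J(M)=0$, the function $U_a$ is nondecreasing with values in $[-1,1]$. Also, $\Lambda$ is convex and $\Lambda(0+)=0$. Pinsker's inequality gives $U_a(\gamma)\le-\Delta_a+\gamma/(8\eta_a)$, so $U_a$ is negative near zero.

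*Lower bound.* Let $Q$ favor $a$ and let $\theta>0$. By the definition of $U_a$,
$$J(Q(u))/u\ge\theta\,[d(Q(u))-U_a(\theta u)].$$
Integrating gives $\sum_b\eta_bI_b(Q)\ge-\int_0^\theta U_a$. Take the supremum over $\theta$.

*Upper bound.* If $U_a\le0$ everywhere, the convex function $\Lambda$ is bounded above and hence nonincreasing. Then $-U_a(\gamma)$ is eventually at least a positive multiple of $1/\gamma$, and both sides are infinite.

Otherwise let $\theta_0$ be the largest zero of $U_a$, and take $\theta>\theta_0$. The number $d(M^{(\gamma)})$ is a subgradient of $\Lambda$ at $\gamma$. It is therefore nondecreasing in $\gamma$, and
$$\int_0^1d(M^{(\theta u)})\,du=U_a(\theta)>0.$$
Comparing the maximizers at two values of $\gamma$ shows that $J(M^{(\gamma)})$ is nondecreasing too.

Let $Q=M$ on the first of $n$ cells, and $Q=M^{(\theta(i-1)/n)}$ on cell $i\ge2$. For large $n$ this path favors $a$. Moreover,
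$$\sum_b\eta_bI_b(Q)\le\int_0^\theta\frac{J(M^{(\gamma)})}{\gamma}\,d\gamma=\Lambda(\theta)-\int_0^\theta U_a(\gamma)\,d\gamma.$$
Let $\theta\downarrow\theta_0$. ∎

**Proof of Theorem 1.** Let $N_b(t)$ count the plays of $b$ up to round $\lfloor t\rfloor$, and put $N(t)=\sum_{b\ne c}N_b(t)$. Fix a path $Q$ with $n$ cells that favors $a$, and define $w>0$ by $3w=\int_0^1d(Q(u))\,du$.

For real $t\ge1$, let $\mathcal E_t$ be the oblivious environment that uses $Q(s/t)$ in rounds $s\le t$ and the null model afterwards. If $t\ge n/w$, then
$$\sum_{s\le t}d(Q(s/t))\ge3wt-n\ge2wt.$$
Hence, for $0<m\le wt$, we have in $\mathcal E_t$
$$N(t)<m\quad\Longrightarrow\quad R(T')>wt\ \text{ for every }T'\ge\lfloor t\rfloor. \tag{4}$$

Put $q(t)=\mathbb P_{\mathcal E_t}(N(t)<m)$. By the chain rule, the relative entropy between the first $\lfloor t\rfloor$ rounds under $M$ and under $\mathcal E_t$ is
$$H(t)=\sum_{s\le t}\sum_{b\ne c}\mathbb P_M(A_s=b)\,\mathrm{KL}(M_b\|Q_b(s/t)).$$
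The binary divergence satisfies $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. Data processing, as in Garivier et al. (2019), and Markov's inequality therefore give
$$H(t)\ge\Big(1-\frac{\mathbb E_MN(t)}m\Big)\ln\frac1{q(t)}-\ln2. \tag{5}$$
Substituting $u=s/t$ in each summand gives
$$\int_1^TH(t)\,\frac{dt}t\le\sum_{b\ne c}\mathbb E_MN_b(T)\,I_b(Q). \tag{6}$$

*Common setup for parts 1 and 2.* Let $Z_T=\Psi(T)$ in part 1. In part 2, let $Z_T$ be $\frac12(1-\alpha)^2\ln^2T$ for fixed-time policies and $\frac12(1-\alpha)\ln^2T$ for any-time policies. We may assume that $\liminf\mathbb E_MR(T)/Z_T$ is finite. Pass to a subsequence attaining it along which $\mathbb E_MN_b(T)/Z_T\to\eta_b$ for all $b\ne c$. This subsequence does not depend on $Q$. By (6), it suffices to prove
$$\int_1^TH(t)\,\frac{dt}t\ge(1-o(1))Z_T, \tag{7}$$
because $\eta$ is then feasible in (3).

For a fixed-time policy, set $\alpha_0=\alpha$ and $T'=T$. For an any-time policy, set $\alpha_0=0$ and $T'=\lfloor t\rfloor$. Fix a small $\varepsilon>0$, consider $t\in[T^{\alpha_0+\varepsilon},T]$, and take $m=\sqrt t$. Since $\mathbb E_MN(T)\le T^{o(1)}$, the first factor in (5) tends to $1$ uniformly on this range.

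*Part 1.* For large $T$ we have $wt\ge B(T')^\alpha$. Also, $wt/(B(T')^{1-\alpha})$ is at least a positive power of $T$, so it exceeds $\psi(T)$. Thus (1) and (4) give $q(t)\le2e^{-\psi(wt)}$. Because $\psi$ is nondecreasing,
$$\int_{T^{\alpha_0+\varepsilon}}^T\psi(wt)\,\frac{dt}t\ge\Big(1-\frac{\varepsilon}{1-\alpha_0}\Big)\Psi(T)-\psi(T)\ln\frac1w.$$
The constant terms in (5) integrate to $O(\ln T)$. Using (2) and letting $\varepsilon\downarrow0$ proves (7).

*Part 2.* Modify $\mathcal E_t$ so that it switches to the null model as soon as $N\ge m$. This leaves $q(t)$ unchanged. Comparison with action $c$ shows that $R(T')\ge-\lceil m\rceil$ always. By (4),
$$wt\,q(t)-\lceil m\rceil\le\mathbb ER(T')\le(T')^{\alpha+o(1)}.$$
Hence $\ln(1/q(t))\ge\ln t-\alpha\ln T'-o(\ln T)$. Insert this in (5), integrate, and let $\varepsilon\downarrow0$ to obtain (7).

*Part 3.* A confusing path exists because $\Gamma(M)>0$. Integrating (1) shows that $\mathbb E_MN(t)=o(t)$. Take $m=wt$ and $T'=\lfloor t\rfloor$. For large $t$ we have $q(t)\le2e^{-\psi(wt)}$ and $\psi(wt)\ge w\psi(t)$. So (5) gives $H(t)\ge w\psi(t)/2$, and (6) finishes the proof. ∎

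## Appendix B. Proofs for Section 4

From the viewpoint of a fallback policy, the rest of the system is an environment. If the fallback receives fewer rounds than its horizon, we complete that environment with null models.

**Proof of Lemma 1.**

*Part 1.* Regret increases by at most $1$ per round. If $c_t$ is correct, then
$$\max_aG_a(t)-\max_aG_a(t-1)\le\mu_{c_t}(M^t).$$
So playing $c_t$ does not increase regret; this is the be-the-leader argument (Kalai and Vempala 2005). There are at most $F$ incorrect names. From the first unnamed round of epoch $k$ to any later round of that epoch, regret increases by at most $R_k$ plus the number of audits in between. Sum these increments.

*Part 2.* If $\mathbb Ee^{(X_i-a_i)/b_i}\le1$ for each $i$, convexity gives
$$\mathbb E\exp\Big(\frac{\sum_iX_i-\sum_ia_i}{\sum_ib_i}\Big)\le1.$$
Such a bound is preserved when $a_i$ or $b_i$ increases. The audit rates sum to at most $2T^\alpha$, so $\mathbb Ee^{A-4T^\alpha}\le1$. The sums over $k$ are geometric.

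*Part 3.* We adapt the argument of Neu (2015). Put $g_s=1-Y(O_s)$ and $\bar g_{s,a}=1-\mu_a(M^s)$. Exp3-IX plays $a$ with probability
$$q_{s,a}\propto\exp\Big(-\lambda_s\sum_{r<s}\hat g_{r,a}\Big),\qquad \hat g_{s,a}=\frac{g_s\mathbf 1\{A_s=a\}}{q_{s,a}+\lambda_s}.$$
The exponential-weights inequality for nonnegative losses and nonincreasing rates (Bubeck and Cesa-Bianchi 2012, proof of Theorem 3.1) states that
$$\sum_{s\le t}\big(\langle q_s,\hat g_s\rangle-\hat g_{s,a}\big)\le\frac{\ln K}{\lambda_t}+\sum_{s\le t}\frac{\lambda_s}2\sum_bq_{s,b}\hat g_{s,b}^2.$$
Also, $g_s=\langle q_s,\hat g_s\rangle+\lambda_s\sum_b\hat g_{s,b}$ and $q_{s,b}\hat g_{s,b}\le1$.

For weights $w_{s,b}\in[0,\lambda_s]$, the inequality $z/(1+z)\le\ln(1+z)$ shows that
$$\exp\sum_{s\le t}\sum_bw_{s,b}(\hat g_{s,b}-\bar g_{s,b})$$
is a supermartingale. Apply Ville's inequality with $w_{s,b}=\lambda_s$, and with $w_{s,b}=\lambda_T\mathbf 1\{b=a\}$ for each $a$. Apply it once more to the Hoeffding supermartingale of $\sum_s(\bar g_{s,A_s}-g_s)$, with parameter $\lambda_T$. With probability at least $1-(K+2)e^{-y}$, for all $t\le T$,
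$$R(t)\le\frac{\ln K+2y}{\lambda_T}+\frac32\Big(K\sum_{s\le T}\lambda_s+y\Big)+\frac{\lambda_TT}8.$$
Integrating this tail bound proves tameness. ∎

The next lemma is used for both designs.

**Lemma 3.** *The simple design has the following properties.*

1. *In every environment, round $t+1$ has an incorrect name with probability at most $2Kte^{-L(t)}$.*

2. *With constant gaps, $R(T)\le2S+W$, where*
$$\mathbb EW\le m_T:=228\sum_{t\le T}\frac{L(t)}t\sum_{a\ne c}\frac1{\Delta_a},\qquad \mathbb Ee^W\le e^{2m_T}.$$
*Moreover, for integers $y\ge y_0:=\kappa^{-1}(L(1)/\kappa)^{1/(\alpha-\beta)}$,*
$$\mathbb P(S>y)\le2K\sum_{s\ge\kappa y}e^{-\kappa L(s)}.$$
*The constant $\kappa>0$ depends only on the gaps, $\alpha$ and $\beta$.*

**Proof.** While $1/p_{s,a}\le v$, the martingale $\hat G_a-G_a$ has increments and conditional variances bounded by $v$. Stop it before this condition first fails. Using $e^z\le1+z+z^2$ for $|z|\le1$, with parameter $\rho/(2v)$, gives for $0<\rho\le2$
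$$\mathbb P\big(|\hat G_a(t)-G_a(t)|\ge\rho t,\ v_a(t)\le v\big)\le2e^{-\rho^2t/(4v)}. \tag{8}$$

*Part 1.* If $b$ is named, all radii are below $1$, so every $v_a(t)\le t$. If all estimation errors are below $\rho_a(t)t$, then $b$ leads by more than $1$, and the name is correct. Apply (8) for each $a$ and each integer $v\le t$, with $\rho=2\sqrt{vL(t)/t}$ whenever this is below $1$.

*Part 2.* Let $S$ be the last round $t$ in which $c$ is not named, or in which $p_{t,a}>228L(t)/(t\Delta_a^2)$ for some $a\ne c$. Let $W$ be the regret from audits up to $T$ whose rates satisfy this bound. No fallback is used after round $2S$, so $R(T)\le2S+W$. Both bounds on $W$ follow from its conditional means.

It remains to bound $S$. Let $\Delta=\min_{a\ne c}\Delta_a$, and take $\kappa$ sufficiently small. For $s\ge\kappa y_0$,
$$(Ks^{1-\alpha}+1)L(s)/s\le2K\kappa. \tag{9}$$
Since $\hat\Delta_a\le1$ and $s/L(s)$ is nondecreasing, this gives $v_a(s)\le s/L(s)$. By (8), outside an event of the stated probability,
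$$|\hat G_a(s)-G_a(s)|\le\Delta s/8\qquad\text{for all }a\text{ and all }s\ge\kappa y.$$
For these $s$ we have $\hat\Delta_c(s)=0$ and $\hat\Delta_a(s)\in[\frac34\Delta_a,\frac54\Delta_a]$.

Fix $t\ge y$ and $s\le t$. If $s>2\kappa t$, then
$$\frac{s\hat\Delta_a(s-1)^2}{L(s)}\le\frac{25}{16}\,\frac{\Delta_a^2t}{L(t)}.$$
If $s\le2\kappa t$, the left side is at most $(2\kappa)^{1-\beta}t/L(t)$. Together with (9), these bounds give $\rho_a(t)\le\Delta_a/4$ for $a\ne c$, and $\rho_c(t)\le\Delta/4$. Also $1/t<\Delta/4$. So $c$ is named in round $t+1$, and the rate bounds hold in that round. Hence $S\le y$. ∎

**Proof of Theorem 2.** Lemma 3(1) gives
$$\mathbb P(F>x/2)\le\sum_{t\ge x/4}2Kte^{-L(t)}\le e^{-\psi(x)}.$$
By Lemma 1, $R(T)\le F+Z$, where $Z$ is $(O_\alpha(\sqrt{K\ln K}),T)$-tame. Markov's inequality applied to the exponential moment of $Z$ gives (1).

Next, $\psi(4t)\le4\psi(t)$ and $\sum_{t\le T}\psi(t)/t\le\psi(1)+\Psi(T)$. Hence
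$$m_T\le(912+o(1))\Psi(T)\sum_{a\ne c}1/\Delta_a.$$
Since $L(s)/\ln s\to\infty$ and $L(\kappa y)\ge\kappa L(y)$, Lemma 3(2) gives $\mathbb P(S>y)\le e^{-\Omega(L(y))}$ and $\mathbb ES=O(1)$. Finally, $\mathbb P(W>x/2)\le e^{-x/4}$ for $x\ge8m_T$. Both constant-gap bounds follow. ∎

**Proof of Lemma 2.**

*Step 1: duality.* By Proposition 1, for each $a\ne c$ there is $\theta_a$ with $\int_0^{\theta_a}U_a<-1$. Choose one integer $m$ so large that
$$\frac1m\sum_{i=1}^mU_a(\theta_ai/m)\le-\frac1{\theta_a}-\frac6m\qquad\text{for all }a\ne c. \tag{10}$$
Fix $a$, and write $\theta=\theta_a$ and $\gamma_i=\theta i/m$.

In the definition of $U_a(\gamma_i)$, replace the constraint $M'_c=M_c$ by the penalty $\eta_c\mathrm{KL}(M_c\|M'_c)/\gamma_i$. As $\eta_c\to\infty$, every limit point of the maximizers satisfies the constraint. By compactness and upper semicontinuity, the penalized value tends to $U_a(\gamma_i)$. Choose $\eta_c$ so that it is below $U_a(\gamma_i)+1/m$ for all $a$ and $i$.

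Now use the variational formula
$$\mathrm{KL}(\nu\|\nu')=\sup_{f\in C(\mathcal O)}\{\nu f-\nu'(e^f-1)\}.$$
The resulting objective is affine and continuous in $M'$, and convex and continuous in the functions $f$. Since $\mathcal M$ is compact and convex, Sion's (1958) theorem allows us to exchange the maximum and the infimum. We obtain continuous functions $f_{i,b}$ such that, for every $M'\in\mathcal M$,
$$\sum_b\eta_bM'_b(e^{f_{i,b}}-1)\le\sum_b\eta_bM_bf_{i,b}+\gamma_i\Big(U_a(\gamma_i)+\frac1m-d(M')\Big). \tag{11}$$
These sums include $b=c$.

*Step 2: the test.* Take $n\ge m^2$ and put $\lambda=\theta L/s$. For $i=2,\dots,m$, cell $i$ consists of the rounds $t\in((i-1)s/m,is/m]$. In that cell, randomly discard audits so that $b$ is retained at exactly the rate
$$q_{i,b}=\frac{\eta_b\lambda}{\gamma_i}=\frac{\eta_bLm}{is}\le\frac{\eta_bL}t.$$
Let $X_t=f_{i,b}(O_t)$ if round $t$ is a retained audit of $b$, and $X_t=0$ otherwise. Define
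$$Z_a=\sum_{s/m<t\le s}\Big(X_t-\sum_bq_{i(t),b}M_bf_{i(t),b}\Big),$$
where $i(t)$ is the cell of $t$. The test passes if $Z_a\ge-\theta_aL/m$ for every $a\ne c$.

*Step 3: validity.* Given the past and $M^t$, the mean of $e^{X_t}$ is $1+\sum_bq_{i,b}M^t_b(e^{f_{i,b}}-1)$. By (11) and $1+z\le e^z$,
$$\mathbb E\exp\Big\{Z_a+\lambda\sum_{s/m<t\le s}\Big(d(M^t)-U_a(\gamma_{i(t)})-\frac1m\Big)\Big\}\le1.$$
So the exponent is at most $L$, except with probability $e^{-L}$. If it is at most $L$ and the test passes, then
$$\sum_{s/m<t\le s}d(M^t)\le\sum_{s/m<t\le s}U_a(\gamma_{i(t)})+\frac{2s}m+\frac s\theta.$$
The first $s/m$ rounds contribute at most $s/m$ to $G_a-G_c$. Rounding the cell lengths costs at most $m\le s/m$. Including the term $i=1$ costs at most another $s/m$. By (10),
$$G_a(s)-G_c(s)\le s\Big(\frac1m\sum_{i=1}^mU_a(\gamma_i)+\frac1\theta+\frac5m\Big)\le-\frac sm.$$
A union bound over $a$ proves part 1.

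*Step 4: power.* In a stationary environment the $X_t$ are independent and bounded. Their probabilities of being nonzero sum to $O(L)$, with constants independent of $s$ and $L$. Under $M$ we have $\mathbb EZ_a=0$. Hence $\mathbb EZ_a\ge-\theta_aL/(2m)$ throughout a fixed neighborhood $V$, which we shrink so that $c$ is uniquely optimal on it. Bernstein's inequality bounds the failure probability by $Ke^{-\Omega(L)}$. Enlarge $n$ to obtain part 2. ∎

**Proof of Theorem 3.** By Theorem 1, only safety and the upper limit remain to be proved.

*Step 1: plans.* Call the objects $(c,\eta,n,V)$ and the tests supplied by Lemma 2 a *plan*. Fix $c$ and a positive rational vector $(\eta_b)_{b\ne c}$. The models for which this vector is strictly feasible are covered by the corresponding sets $V$. Since $\mathcal M$ is a compact metric space, countably many of these sets suffice.

List the resulting plans for all $c$ and all rational vectors. Lemma 2 remains true when $n$ increases, so we may assume that the $i$th plan has $n\ge i$ and $n\ge\sum_b\eta_b$.

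Any feasible point of (3) becomes strictly feasible after being slightly scaled and rounded upward. Thus, for every $M\in\mathcal M^\circ$ and $\varepsilon>0$, some listed plan satisfies
$$M\in V,\qquad \sum_b\eta_b\Delta_b(M)<\Gamma(M)+\varepsilon. \tag{12}$$

*Step 2: precision.* For every fixed $\ell$,
$$\ell\,\psi(16\ell^2T)+\ell^2\ln T\ln\ln T=o(\Psi(T)). \tag{13}$$
For fixed-time profiles this follows directly from (2). For any-time profiles, combine (2) with $\Psi(zT)\le\Psi(T)+\psi(zT)\ln z$, which gives $\Psi(zT)\sim\Psi(T)$ for fixed $z\ge1$.

Choose a nondecreasing sequence of positive integers $\ell^*(T)\to\infty$ slowly enough that (13) holds with $\ell=\ell^*(T)$. Define
$$\tau_j=2^{j^2},\qquad \ell_j=\min\{j,\ell^*(\tau_j)\},\qquad L_j(s)=\psi(8s)+\ell_j^2\ln j.$$

*Step 3: the policy.* Metrize the weak topology by
$$\mathrm{dist}(M,M')=\max_b\sum_{i\ge1}2^{-i}|M_bh_i-M'_bh_i|,$$
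where $(h_i)$ is dense among the continuous functions $\mathcal O\to[0,1]$.

The auditor is idle until round $\tau_{j_0}$, for a large constant $j_0$. From then on it *surveys* each action by auditing it at rate $\ln\ln t/t$. Rates for different purposes add, and each audit is labeled by its purpose.

At time $\tau_j$, for $j\ge j_0$, it forms the empirical model from the survey. Let $\mathcal B_j$ be the set of models in $\mathcal M$ within distance $(\ln j)^{-1/4}$ of it; take $\mathcal B_j$ empty if some action has no sample. Among the finitely many plans with $n\le\ell_j$ and $\emptyset\ne\mathcal B_j\subset V$, it selects one that minimizes
$$\sup_{M'\in\mathcal B_j}\sum_b\eta_b\Delta_b(M').$$
If there is no such plan, stage $j$ makes no audits and gives no names. Otherwise stage $j$ proceeds as follows.

- In rounds $t\in(\tau_j,\ell_{j+1}\tau_{j+1}]$, it audits $b$ at rate $\eta_bL_j(\ell_jt)/t$.
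- It is responsible for naming in rounds $(\ell_j\tau_j,\ell_{j+1}\tau_{j+1}]$.
- Its first checkpoint is $\ell_j\tau_j$. After checkpoint $s$ comes $s+\lfloor s/\ell_j\rfloor$, as long as this is below $\ell_{j+1}\tau_{j+1}$.
- At checkpoint $s$ it runs the test of Lemma 2 with $L=L_j(s)$. If the test passes, it names the plan's action in those rounds of $(s,s+\lfloor s/\ell_j\rfloor]$ for which it is responsible.

Since $n\le\ell_j$, the rates meet the hypothesis of Lemma 2. Stage $j$ has $O(j^2)$ checkpoints, and at most two stages audit at once.

By (2) and the convention on fixed-time profiles, $\psi(x)=O(x^{1/8})$ uniformly in $T$. So $j_0$ can be chosen independently of $T$ to make the total rate at most $t^{-1/2}\le t^{\alpha-1}$.

The fallback $\pi_k$ is the simple design with $\beta=1/4$ and
$$L(t)=\Lambda_k+\ln K+(\ln t+8)^2,\qquad \Lambda_k=\psi(2^{k+1})+k+1.$$
By Lemma 3(1), it ever gives an incorrect name with probability at most $e^{-\Lambda_k}$. By Lemma 3(2), its expected regret over $2^{k-1}$ rounds of a stationary $M\in\mathcal M^\circ$ is $O_M(\Lambda_k^4)$. This uses $\alpha-\beta\ge1/4$ and $\Lambda_k\ge k$.

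*Step 4: safety.* A lead of $s/n$ cannot become negative within $s/\ell_j$ rounds. Thus an incorrect name after round $x/4$ requires the event of Lemma 2(1) at a checkpoint $s\ge x/8$. For large $j_0$,
$$\mathbb P(F>x/4)\le Ke^{-\psi(x)}\sum_{j\ge j_0}O(j^2)\,j^{-\ell_j^2}\le\tfrac12e^{-\psi(x)}.$$

Apply Lemma 1 to each fallback, and then to the whole policy. This gives
$$R(T)\le F+\sum_kF_k+Z.$$
Here $Z$ is $(O_\alpha(\sqrt{K\ln K}),T)$-tame. The variable $F_k\le2^{k-1}$ is the last incorrectly named round of $\pi_k$, measured on its own clock.

The terms $F_k$ with $2^{k+1}\le x$ sum to at most $x/2$. All the others vanish, except with probability
$$\sum_{k:\,2^{k+1}>x}e^{-\Lambda_k}\le\tfrac12e^{-\psi(x)}.$$
Bounding $\mathbb P(Z>x/4)$ by tameness proves (1).

*Step 5: selection errors.* Fix a stationary $M\in\mathcal M^\circ$ and $\varepsilon>0$. Constants below may depend on both, but not on $T$.

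By a Chernoff bound, every action has $\Omega(j^2\ln j)$ survey samples by time $\tau_j$, except with probability $e^{-\Omega(j^2\ln j)}$. With $N$ samples, the empirical distance for one action has mean at most $N^{-1/2}$ and bounded differences $1/N$. McDiarmid's inequality gives
$$\mathbb P(M\notin\mathcal B_j)\le e^{-\Omega(j^2\sqrt{\ln j})}.$$
Stage $j$, and any fallback that it triggers, ends before $\tau_{j+2}$. These events therefore contribute $O(1)$ expected regret in total.

For all sufficiently large $j$, the event $M\in\mathcal B_j$ makes the plan in (12) eligible. The selected plan then has $M\in V$, names only the optimal action, and satisfies $\sum_b\eta_b\Delta_b\le\Gamma(M)+\varepsilon$. The finitely many earlier stages contribute $O(1)$.

*Step 6: false alarms.* In a stage with $M\in V$, the test at checkpoint $s$ fails with probability at most $\ell_jj^{-\ell_j}e^{-y/\ell_j}$, where $y=\psi(8s)$. It can trigger fallbacks in at most two epochs. Each of these has $2^k\le4s$, so $\Lambda_k\le y+O(j^2)$. Because $\ell_j\le j$, their expected cost is at most
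$$O(1)\,\ell_jj^{-\ell_j}e^{-y/\ell_j}(y+j^2)^4=O(j^{9-\ell_j}),$$
uniformly in $y\ge0$. The sum over all checkpoints and stages is finite, since $\ell_j\to\infty$.

*Step 7: audits.* The survey costs $O(\ln T\ln\ln T)=o(\Psi(T))$. Let $J$ be the last stage begun by time $T$. Put $\ell=\ell_J\le\ell^*(T)$ and $h(t)=\psi(8\ell t)+\ell^2\ln J$. The remaining audits cost at most
$$(\Gamma(M)+\varepsilon)\Big[\sum_{t\le T}\frac{h(t)}t+\sum_{j\le J}\ \sum_{\tau_j<t\le\ell_j\tau_j}\frac{h(t)}t\Big], \tag{14}$$
where the double sum accounts for overlapping stages.

By (13), the term $\ell^2\ln J$ contributes $o(\Psi(T))$ to both sums. Also,
$$\sum_{t\le T}\frac{\psi(8\ell t)}t\le\Psi(T)+(1+\ln(16\ell))\,\psi(16\ell T)=(1+o(1))\Psi(T).$$

The rest of the double sum is at most $\sum_{j\le J}\psi(8\ell^2\tau_j)\ln\ell_j$. Fix $j_1\ge3$. By (13), the terms with $j\le j_1$ or $j=J$ total $o(\Psi(T))$. Since $\ln(\tau_{j+1}/\tau_j)\ge j$, each other term is at most
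$$\frac{\ln j}j\big[\Psi(8\ell^2\tau_{j+1})-\Psi(8\ell^2\tau_j)\big].$$
These terms total at most $(1+o(1))\Psi(T)\ln j_1/j_1$. As $j_1$ is arbitrary, the bracket in (14) is at most $(1+o(1))\Psi(T)$.

Hence $\limsup_T\mathbb E_MR(T)/\Psi(T)\le\Gamma(M)+\varepsilon$. The policy does not depend on $M$ or $\varepsilon$, so we may let $\varepsilon\downarrow0$. ∎

## Appendix C. Proof for Section 5

**Proof of Corollary 1.**

*Part 1.* The lower bounds are Theorem 1(2). For the upper bounds, integrating (1) gives
$$\mathbb ER(T)\le2BT^\alpha+\int_{T^\alpha}^Te^{-\psi(x)}\,dx.$$
For unknown $T$, take $\psi(x)=(1-\alpha)\ln x$. For known $T\ge3$, take $\psi(x)=\ln(x\ln T/T^\alpha)$ on $[T^\alpha,T]$. In both cases the integral is $O(T^\alpha)$ and the profile is moderate. The values of $\Psi(T)$ are $\frac12(1-\alpha)\ln^2T$ and $(\frac12(1-\alpha)^2+o(1))\ln^2T$, respectively. Apply Theorem 3.

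*Part 2.* Apply Theorem 3 with $\psi=\ln(2/\delta_T)$ on $[T^\alpha,T]$. By (1),
$$R(T)\le BT^\alpha+BT^{1-\alpha}\ln(2/\delta_T)=T^{\alpha+o(1)}$$
with probability at least $1-\delta_T$.

Conversely, a policy with this guarantee is $(\alpha+\varepsilon,\psi)$-safe for every small $\varepsilon>0$, where $\psi=\ln(1/\delta_T)$ on $[T^{\alpha+\varepsilon},T]$. Apply Theorem 1(1) and let $\varepsilon\downarrow0$. ∎
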